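# Non-Crossing Interpolants Make Schrödinger Bridge Matching Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF), the procedure behind Diffusion Schrödinger Bridge Matching, converges to the entropic optimal transport plan. How many iterations it needs at small noise $\varepsilon$ or in high dimension $d$ has been open. We show that the number is exponential, and we determine the exponents. For marginals supported in balls of radii $R_0,R_1$ in a fixed dimension $d\ge2$, the worst-case number of iterations needed to halve the KL error is $\exp((2+o(1))R_0R_1/\varepsilon)$. Uniform measures on circles attain it. Slow convergence is also typical. On generic finite data, IMF stays at the independent coupling for $\exp((\kappa+o(1))/\varepsilon)$ iterations, where $\kappa$ measures how far the straight interpolants are from colliding. On two clouds of Gaussian samples it converges in $\exp((1+o(1))d/(2\varepsilon))$ iterations, whereas Sinkhorn's algorithm needs polynomially many. Exponential lower bounds persist for Gaussian mixtures and, in discrete time, for a Gaussian source.

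## 1 Introduction

Many methods for unpaired translation learn a diffusion between two distributions, aiming for an endpoint coupling that solves entropic optimal transport. The classical route is Sinkhorn's algorithm, which alternately corrects the two marginals. IMF (Shi et al., 2023; Peluchetti, 2023) keeps both marginals exact and improves the coupling instead. Each iteration joins the paired endpoints by Brownian bridges, fits a Markov drift to them, and simulates that drift to obtain new pairs. It is the noisy counterpart of ReFlow (Liu et al., 2023).

Since every iteration trains a diffusion model, the iteration count matters. The original analyses prove convergence without a rate. Gentiloni Silveri et al. (2025) obtain a geometric rate for strongly or weakly log-concave marginals when the time horizon is large, which for a Brownian reference means large $\varepsilon$. Sokolov and Korotin (2025) obtain one for finite state spaces and discrete time, in terms of the smallest probabilities in the model. Kholkin et al. (2026) prove rates for Gaussians in dimension one or at large noise, and weak convergence for bounded supports.

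In the other direction, Hertrich et al. (2025) construct non-optimal fixed points of noiseless rectification and suggest that IMF becomes arbitrarily slow as $\varepsilon\to0$. We know of no published lower bound. In particular, these works leave open whether IMF has polynomial iteration complexity, as Sinkhorn's algorithm does.

Our starting point is an observation of Reu et al. (2025) about ReFlow. Straight interpolants between generic pairs do not meet, so a single vector field can reproduce the pairing it was trained on, however poor that pairing is. Rotations are their main example. Noise removes this exact memorization. We show, however, that IMF can repair such a pairing only through rare collisions of noisy interpolants, and that the probability of a collision sets its speed.

**Contributions.** In Section 3 we determine the worst-case exponent over all bounded marginals (Proposition 1). In Section 4 we start from the standard independent coupling. We find the exact exponent for leaving it on generic finite data (Proposition 2), and for converging on random high-dimensional data (Proposition 3). Sections 4.2 and 4.3 extend the lower bound to smooth densities and to discrete time. All proofs are in the appendices.

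## 2 Background

**Notation.** The marginals are $\mu,\nu$ on $\mathbb R^d$, and $q$ denotes a coupling of them. We write $\mathrm{TV}(q,q')=\sup_A|q(A)-q'(A)|$, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. The letters $c,C$ denote positive universal constants.

**Entropy-Regularized Optimal Transport.** The Schrödinger coupling and our error measure are
$$q^*=\arg\min_q\ \tfrac12\mathbb E_q|X-Y|^2+\varepsilon\,\mathrm{KL}(q\|\mu\otimes\nu),\qquad K(q)=\mathrm{KL}(q\|q^*).$$

**Iterative Markovian Fitting.** Given $(X,Y)\sim q$ and an independent standard Brownian bridge $\beta$, let $P$ be the law of the interpolant
$$X_t=(1-t)X+tY+\sqrt\varepsilon\,\beta_t .$$
Its Markovian projection $M$ is the law of
$$dZ_t=b_t(Z_t)\,dt+\sqrt\varepsilon\,dW_t,\qquad Z_0\sim\mu,\qquad b_t(z)=\mathbb E\Big[\frac{Y-X_t}{1-t}\,\Big|\,X_t=z\Big].$$
For each $t$, the variables $Z_t$ and $X_t$ have the same law. Put $\Phi(q)=\mathrm{Law}(Z_0,Z_1)$. IMF is the sequence $q_{k+1}=\Phi(q_k)$, with all projections exact. Started from a coupling, the exact forward–backward variant produces the same sequence (Kholkin et al., 2026).

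**Memorization.** For Reu et al., a flow memorizes when it returns its training pairs. We use the analogous notion for couplings: the projection memorizes $q$ when $\mathrm{TV}(\Phi(q),q)$ is negligible although $q$ is far from $q^*$.

## 3 The Worst-Case Rate and Circle-to-Circle Transport

One iteration gains at least the dependence between the endpoints that remains once the interpolant is observed. This follows from the Pythagorean identity of Shi et al. (2023, Lemma 6), which we rederive to cover singular marginals.

**Lemma 1 (Dissipation).** *If $\mu,\nu$ have bounded supports and $K(q)<\infty$, then for every $t\in(0,1)$,*
$$K(q)-K(\Phi(q))\ \ge\ \mathrm{KL}(P\|M)\ \ge\ I(X;Y\mid X_t).$$

Let $T$ be the least $k$ such that $K(q_k)\le K(q_0)/2$ for all marginals supported in closed balls of radii $R_0,R_1$ and all $q_0$ with $K(q_0)<\infty$.

**Proposition 1 (Optimal Worst-Case Exponent).** *Let $\Lambda=R_0R_1/\varepsilon$.*

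*(a) For all such marginals, all $\varepsilon>0$ and all $q$ with $K(q)<\infty$,*
$$K(\Phi(q))\le\big(1-e^{-2\Lambda-2\sqrt{d\Lambda}}\big)K(q).$$

*(b) Let $d\ge2$, and let $\mu,\nu$ be uniform on concentric coplanar circles of radii $R_0,R_1$. For each $a<2$ and all sufficiently large $\Lambda$, there is a $q_0$ with $0<K(q_0)<\infty$ and*
$$K(q_k)\ge\big(1-k\,e^{-a\Lambda}\big)K(q_0)\qquad\text{for all }k.$$

*Hence $T=\exp((2+o(1))\Lambda)$ as $\Lambda\to\infty$, for each fixed $d\ge2$.*

**Key example.** The coupling in (b) is $q^*$ with a slight bias toward counterclockwise rotation. The Markovian projection preserves the expected winding of a path around the centre. Replacing the path by a fresh bridge also preserves its winding, unless one of the two reaches the ray opposite its starting point. That has probability $e^{-(2+o(1))\Lambda}$, so the bias decays at this rate. Both marginals are uniform on connected sets, so slow convergence does not require several modes.

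## 4 IMF Dynamics: The Projection Memorizes

We now show that exponential stagnation occurs at constant accuracy, from the independent coupling, on typical data.

### 4.1 Theoretical Results

Let $\mu$ and $\nu$ each have between $2$ and $n$ atoms, denoted $x_i$ and $y_j$. Let $D_0,D_1$ be the diameters of their supports. A *rectangle* is a choice of $i\ne i'$ and $j\ne j'$, with sides $u=x_i-x_{i'}$ and $v=y_j-y_{j'}$. Its collision cost is
$$\kappa(u,v)=\min_{0<t<1}\frac{|(1-t)u+tv|^2}{8t(1-t)}=\frac{|u||v|+u\cdot v}{4}.$$
Let $\kappa$ be the minimum over all rectangles. The cost vanishes exactly when $u$ and $v$ make an angle of $180^\circ$, that is, when the straight interpolants $x_i\to y_j$ and $x_{i'}\to y_{j'}$ meet at a common time.

**Proposition 2 (The Projection Memorizes).**

*(a) Suppose $\varepsilon\le|u||v|$ for every rectangle. Then every coupling $q$ satisfies*
$$\mathrm{TV}(\Phi(q),q)\le 7n^2\,\frac{D_0D_1}{\varepsilon}\,e^{-\kappa/\varepsilon}.$$

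*(b) Suppose $\kappa>0$ is attained at a rectangle with $u\cdot v\neq0$. Let $q_0=\mu\otimes\nu$, let $q_{\min}$ be its smallest entry, and fix $0<\delta<q_{\min}$. Let $\tau$ be the first $k$ with $\mathrm{TV}(q_k,q_0)>\delta$. Then, as $\varepsilon\to0$,*
$$\varepsilon\log\tau\to\kappa,\qquad\text{while}\qquad \mathrm{TV}(q_0,q^*)\ge q_{\min}-o(1).$$

If $d\ge2$ and the atoms are drawn independently from densities, the hypotheses of (b) hold almost surely. In high dimension all rectangles have nearly the same cost, which lets us find the full convergence time.

**Proposition 3 (Curse of Dimensionality).** *Fix $\varepsilon>0$ and let $d\to\infty$, with $n\ge2$ and $\log n=o(d)$. Let $\mu,\nu$ be the empirical measures of two independent samples of size $n$ from $\mathcal N(0,I_d)$, and let $q_0=\mu\otimes\nu$. The first index $k_*$ with $\mathrm{TV}(q_{k_*},q^*)\le1/20$ satisfies*
$$\frac{\log k_*}{d}\to\frac1{2\varepsilon}\qquad\text{in probability.}$$

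**Remark 1 (Initialization and Annealing).** Proposition 2(a) holds for every coupling, so the errors of a warm start persist just as long. It also applies when the noise varies across iterations. If $\varepsilon_k\le\kappa'/\log(k+k_0)$ with $0<\kappa'<\kappa$, the bounds are summable, and their sum tends to zero as $k_0\to\infty$. For large $k_0$, such a schedule never leaves a small neighbourhood of $q_0$.

*Why Is Sinkhorn Not Affected?* On the data of Proposition 3, Sinkhorn's algorithm reaches accuracy $\delta$ in a number of iterations polynomial in $d/\varepsilon$, $\log n$ and $1/\delta$ (Altschuler et al., 2017; Dvurechensky et al., 2018). Its iterates have the correct cross-ratio $e^{u\cdot v/\varepsilon}$ on every rectangle from the start. IMF must acquire these ratios through collisions.

### 4.2 Memorization for Mixtures of Gaussians

The lower bound does not depend on atoms. Let $\mu,\nu$ be mixtures of between $2$ and $n$ components, with centres $x_i$ and $y_j$. Assume that in each component the deviation $\xi$ from the centre satisfies $\|e\cdot\xi\|_{L^p}\le r\sqrt p$ for all unit vectors $e$ and all $p\ge2$. Gaussians with covariance at most $r^2I_d$ qualify.

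Put $z_{ij}(t)=(1-t)x_i+ty_j$ and $L=\max|x_i-y_j|$. Let $S$ be the smallest value of $|z_{ij}(t)-z_{i'j'}(t)|$ over the cases $\{t\le\frac12,\ i\ne i'\}$ and $\{t\ge\frac12,\ j\ne j'\}$. Write $[q]$ for the joint law of the centres nearest to $X$ and to $Y$.

**Proposition 4 (Cluster Pairings Are Memorized).** *If $S>0$, every coupling $q$ satisfies*
$$\mathrm{TV}([\Phi(q)],[q])\le Cn^4(1+L/S)^2\exp\Big(-\frac{cS^2}{r^2+\varepsilon}\Big).$$

**Counter Example 1 (Smooth Marginals at Unit Noise).** *Let $e,e'\in\mathbb R^2$ be unit vectors with $e\cdot e'=\frac12$, and let $R\ge1$. Let $\mu$ and $\nu$ be the equal mixtures of $\mathcal N(\pm Re,I_2)$ and of $\mathcal N(\pm Re',I_2)$. With $\varepsilon=1$ and $q_0=\mu\otimes\nu$,*
$$\mathrm{TV}(q_k,q^*)\ge\tfrac12-C/R-Ck\,e^{-cR^2}.$$

### 4.3 Memorization for a Gaussian Source in Discrete Time

Discrete-time IMF (Gushchin et al., 2024) fixes times $0=t_0<t_1<\dots<t_{N+1}=1$. It replaces $(X_{t_0},\dots,X_{t_{N+1}})$ by the Markov chain with the same laws of consecutive pairs. Asymptotic convergence is known with as little as one interior time. However, a coarse grid skips the short initial period in which interpolants heading to different targets overlap.

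**Proposition 5 (Coarse Grids Memorize).** *Let $\mu=\mathcal N(0,I_d)$, and let $\nu$ be uniform on $n\ge2$ points at mutual distance at least $S$. From any initial coupling, discrete-time IMF satisfies*
$$\mathrm{TV}(q_{k+1},q_k)\le(2N+1)\,n^2\exp\Big(-\frac{t_1^2S^2}{8(1+\varepsilon)}\Big).$$
*Moreover, $\mathrm{TV}(\mu\otimes\nu,q^*)\ge(1-2\varepsilon/S)/16$.*

Suppose $\varepsilon$ is fixed and $S^2$ is of order $d$. A uniform grid with $N=o(\sqrt{d/\log(nd)})$ then needs superpolynomially many iterations from the independent coupling.

## 5 Conclusion

IMF does not have polynomial iteration complexity. Its worst-case exponent is $2R_0R_1/\varepsilon$, its exponent for leaving the independent coupling on generic finite data is $\kappa/\varepsilon$, and its convergence exponent on Gaussian point clouds is $d/(2\varepsilon)$. The geometry that lets a noiseless flow memorize a pairing continues to hold the noisy iteration in place for exponentially long.

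**Limitations.** We study exact projections. A trained network may smooth across interpolants and behave differently, so our results do not conflict with the benefit of noise observed by Reu et al. The initial error in Proposition 1(b) is very small, and the constant-accuracy bounds are those of Section 4. We leave open whether continuous-time IMF with a Gaussian source can need exponentially many iterations in $d$.

## A Assumptions and Standard Facts

All marginals have finite second moments.

**Form of $q^*$** (Nutz, 2022). The density $w=dq^*/d(\mu\otimes\nu)$ equals $f(x)g(y)e^{x\cdot y/\varepsilon}$ with $f,g>0$. For bounded supports, $\log f$ and $\log g$ are bounded. In particular,
$$w(x,y)\,w(x',y')=e^{(x-x')\cdot(y-y')/\varepsilon}\,w(x,y')\,w(x',y).\tag{1}$$

**Mimicking** (Gyöngy, 1986; Brunick and Shreve, 2013). Suppose $dX_t=a_t\,dt+\sqrt\varepsilon\,dW_t$ with $\int_0^1\mathbb E|a_t|\,dt<\infty$. Then the equation with drift $\mathbb E[a_t\mid X_t=z]$ has a weak solution with the same one-time marginals as $X_t$. In the filtration enlarged by $Y$, the interpolant has this form with
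$$a_t=\frac{Y-X_t}{1-t}=Y-X-\frac{\sqrt\varepsilon\,\beta_t}{1-t}.\tag{2}$$
Section 4.2 holds for any such solution. For bounded supports the solution is unique in law, as noted below.

**Girsanov's formula.** Let two laws on $C([0,\infty);\mathbb R^d)$ have the same initial law, diffusion coefficient $\sqrt\varepsilon$, and bounded adapted drifts $a,a'$. Their KL divergence is $\frac1{2\varepsilon}\int_0^\infty\mathbb E|a_s-a'_s|^2ds$, with the expectation under the first law.

**Time change.** Put $s=t/(1-t)$, $U_s=X_t/(1-t)$ and $V_s=Z_t/(1-t)$. For standard Brownian motions $B,B'$,
$$U_s=X+sY+\sqrt\varepsilon B_s,\qquad dV_s=m_s(V_s)\,ds+\sqrt\varepsilon\,dB'_s,\qquad m_s(z)=\mathbb E[Y\mid U_s=z].$$
The endpoints are $Y=\lim U_s/s$ and $Z_1=\lim V_s/s$. We keep the names $P,M$ for the transformed laws. When $\nu$ has bounded support, $m$ is bounded, so $V$ is unique in law and Markov.

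This representation also shows that $\Phi$ commutes with separate translations of the marginals, and with the rescaling $(X,Y,\varepsilon)\mapsto(X/R_0,\,Y/R_1,\,\varepsilon/(R_0R_1))$. The same holds for $q^*$.

## B Proofs: Worst-Case Rate

### Proof of Lemma 1

Given the path of $U$ up to time $s$, the law of $Y$ is proportional to
$$\exp\Big(\frac{(U_s-X)\cdot y-s|y|^2/2}{\varepsilon}\Big)\,q(dy\mid X).$$
In its own filtration, $U$ therefore has drift $\alpha_s=\mathbb E[Y\mid X,U_s]$, and $\mathbb E[\alpha_s\mid U_s]=m_s(U_s)$.

For $q=q^*$ the factor $e^{X\cdot y/\varepsilon}$ cancels. So the interpolant law $P^*$ of $q^*$ has a drift $m^*_s(U_s)$ that depends only on the current state. By orthogonality, under $P$,
$$\mathbb E|\alpha_s-m_s^*|^2=\mathbb E|\alpha_s-m_s|^2+\mathbb E|m_s-m_s^*|^2.$$
The last term has the same value under $M$. Girsanov's formula gives
$$\mathrm{KL}(P\|P^*)=\mathrm{KL}(P\|M)+\mathrm{KL}(M\|P^*).\tag{3}$$

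The left side equals $K(q)$, since $P$ and $P^*$ have the same bridges. The last term is at least $K(\Phi(q))$ by data processing. Finally, the endpoints are conditionally independent under $M$ given the state at time $s$. Data processing and the chain rule then give $\mathrm{KL}(P\|M)\ge I(X;Y\mid U_s)$. ∎

Write $\varphi(a,b)=a\log(a/b)-a+b$. This function is 1-homogeneous, and
$$(\sqrt a-\sqrt b)^2\le\varphi(a,b)\le(a-b)^2/b.$$
Call $r(x,y)=F(x)G(y)$ a *product function* if $\log F$ and $\log G$ are bounded. Let $p_z(x,y)$ be the density of $\mathcal N(x+sy,\varepsilon sI_d)$ at $z$.

**Extra-Lemma 1.** *In the setting of Lemma 1, let $h=dq/dq^*$. Every product function $r$ satisfies*
$$K(q)\le\int\varphi(h,r)\,dq^*.\tag{4}$$
*For each $s>0$, the measures $p_zq^*$ are product measures, and there are product functions $r_z$ such that*
$$I(X;Y\mid U_s)=\int_{\mathbb R^d}\int p_z\,\varphi(h,r_z)\,dq^*\,dz.\tag{5}$$

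*Proof.* Since $q$ and $q^*$ have the same marginals, $\int\log r\,dq=\int\log r\,dq^*$. The right side of (4) therefore exceeds the left by $\int(r-1-\log r)\,dq^*\ge0$.

The only factor of $p_z$ involving both $x$ and $y$ is $e^{-x\cdot y/\varepsilon}$. Hence $p_zq^*=A(x)B(y)\,\mu\otimes\nu$, with $\log A$ and $\log B$ bounded.

Let $\rho$ be the density of $U_s$. The law of $(X,Y)$ given $U_s=z$ is $h\,p_zq^*/\rho(z)$. The product of its marginals is $r_z\,p_zq^*/\rho(z)$, where
$$r_z(x,y)=\frac1{\rho(z)}\int h(x,\cdot)B\,d\nu\int h(\cdot,y)A\,d\mu .$$
Both integrals are bounded above and away from zero, because $\int hw\,d\nu=\int hw\,d\mu=1$ almost everywhere. Integrating the KL divergence between these two laws against $\rho$ gives (5). ∎

### Proof of Proposition 1(a)

We bound the weight in (5) from below, as in the perturbation argument of Holley and Stroock (1987). Centre both balls at $0$ and take $s=R_0/R_1$. Then $|x+sy|\le2R_0=2\sqrt{\Lambda\varepsilon s}$ on the supports.

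With $\zeta\sim\mathcal N(0,I_d)$, Jensen's inequality gives
$$\int\inf_{x,y}p_z(x,y)\,dz\ \ge\ \mathbb E\,e^{-2\sqrt\Lambda|\zeta|-2\Lambda}\ \ge\ e^{-2\sqrt{d\Lambda}-2\Lambda}.$$
By (4) and (5), $I(X;Y\mid U_s)$ is at least this number times $K(q)$. Lemma 1 completes the proof. ∎

### Proof of Proposition 1(b)

After rescaling, both circles are the unit circle and $\varepsilon=1/\Lambda\le1$. Coordinates orthogonal to their plane carry only independent noise, so we may take $d=2$.

Let $\vartheta\in(-\pi,\pi]$ be the angle from the initial point to the final point. Under $q^*$ it has density proportional to $e^{\cos\vartheta/\varepsilon}$. By Laplace's method its variance $\sigma_*^2$ is at least $c\varepsilon$.

Set $q_0\propto e^{\lambda\vartheta}q^*$, with $\lambda>0$ chosen below. This law is rotation invariant, so it is a coupling. Let $P_k,M_k$ be the path laws associated with $q_k$. Write $K_k=K(q_k)$ and $H_k=\mathrm{KL}(P_k\|M_k)$. By (3), every $P_k$ and $M_k$ is within KL divergence $K_0$ of $P^*$.

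**Step 1: A conserved winding.** Fix $\eta\in(0,1)$ and $p>2$. For the canonical path $\gamma$ on $[0,1]$, define the Itô integral
$$\Theta=\int_0^1\omega(\gamma_t)\cdot d\gamma_t,\qquad \omega(z)=\frac{(-z_2,z_1)}{\max(|z|,\eta)^2}.$$
By absolute continuity, a version defined under $P^*$ serves under every $P_k$ and $M_k$. These two laws have the same one-time marginals and the same conditional mean drift, so
$$\mathbb E_{P_k}\Theta=\int_0^1\mathbb E[\omega(X_t)\cdot b_t(X_t)]\,dt=\mathbb E_{M_k}\Theta .\tag{6}$$

We have $|\omega|\le1/\eta$. By (2), the drift has $L^p$ norm at most $2+C_p(1-t)^{-1/2}$ under $P_k$. By conditional Jensen the same holds under $M_k$. The Minkowski and Burkholder inequalities then bound the $L^p$ norm of $\Xi=\Theta-\vartheta$, under all these laws, by a constant $C_{p,\eta}$.

**Step 2: Winding usually equals the angle.** Let $\mathcal B$ be the event that the path comes within distance $\eta$ of the ray $\{-\rho\gamma_0:\rho\ge0\}$. Away from this neighbourhood, $\omega$ is the gradient of the angle measured from $\gamma_0$, which is harmonic. Itô's formula gives $\Xi=0$ outside $\mathcal B$.

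To estimate $P^*(\mathcal B)$, fix $\gamma_0=(1,0)$ by symmetry. The angle satisfies a large deviation principle with rate $1-\cos\vartheta=\frac12|\gamma_1-\gamma_0|^2$. The independent bridge satisfies Schilder's theorem (Dembo and Zeitouni, 1998). So the path satisfies a large deviation principle with rate $\frac12\int_0^1|\dot\gamma|^2$ on paths ending on the circle.

Such a path that comes within $\eta$ of $(-\rho,0)$ has length at least $(1+\rho-\eta)+(1-\rho-\eta)=2-2\eta$. The event $\mathcal B$ is closed, and therefore
$$\limsup_{\varepsilon\to0}\varepsilon\log P^*(\mathcal B)\le-2(1-\eta)^2.\tag{7}$$

For fixed $\varepsilon$, we have $K_0=\lambda^2\sigma_*^2/2+O(\lambda^3)$ and $P^*(\mathcal B)>0$. Choose $\lambda$ so small that
$$\lambda^2\sigma_*^2/4\le K_0\le P^*(\mathcal B)^2 .$$
By Pinsker's inequality, $\mathcal B$ has probability at most $2P^*(\mathcal B)$ under every $P_k$ and $M_k$. Under all of them, Hölder's inequality gives
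$$\mathbb E\,\Xi^2\le\Gamma:=C_{p,\eta}^2\,(2P^*(\mathcal B))^{1-2/p}.$$

**Step 3: The mean angle moves slowly.** By (6),
$$\mathbb E_{q_{k+1}}\vartheta-\mathbb E_{q_k}\vartheta=\mathbb E_{P_k}\Xi-\mathbb E_{M_k}\Xi .$$
Factor $dP_k-dM_k=(\sqrt{dP_k}-\sqrt{dM_k})(\sqrt{dP_k}+\sqrt{dM_k})$ and apply Cauchy–Schwarz. Since $\int(\sqrt{dP_k}-\sqrt{dM_k})^2\le H_k$, the difference is at most $2\sqrt{\Gamma H_k}$ in absolute value.

The Donsker–Varadhan inequality gives $K_k\ge\lambda\mathbb E_{q_k}\vartheta-\log\mathbb E_{q^*}e^{\lambda\vartheta}$, with equality at $k=0$. Lemma 1 gives $\sum_{l<k}H_l\le K_0-K_k$. Hence
$$K_0-K_k\le2\lambda\sqrt\Gamma\sum_{l<k}\sqrt{H_l}\le2\lambda\sqrt{\Gamma k\,(K_0-K_k)} .$$
It follows that
$$K_0-K_k\le4\lambda^2\Gamma k\le\frac{16\,\Gamma k}{\sigma_*^2}K_0 .$$
Choose $\eta$ and $p$ so that $2(1-\eta)^2(1-2/p)>a$. By (7), $16\Gamma/\sigma_*^2\le e^{-a/\varepsilon}$ for all small $\varepsilon$. ∎

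## C Proofs: Finite Data

### Proof of Proposition 2(a)

**Step 1: A linear bound on one iteration.** We claim that
$$\mathrm{TV}(\Phi(q),q)\le\frac{D_1}{\varepsilon}\int_0^\infty\mathbb E|\alpha_s-m_s(U_s)|\,ds.\tag{8}$$

Fix $F(i,j)\in[0,1]$. Choose smooth, compactly supported $F_i:\mathbb R^d\to[0,1]$ with $F_i(y_j)=F(i,j)$. For $0<s\le s_1$ put
$$\psi^i_s(z)=\mathbb E[F_i(V_{s_1}/s_1)\mid V_s=z].$$
On each interval $[s_0,s_1]$ with $s_0>0$, the drift $m$ is smooth with bounded spatial derivatives. So $\psi^i$ is a classical solution of $\partial_s\psi+m\cdot\nabla\psi+\frac\varepsilon2\Delta\psi=0$.

Couple two copies of $V$ by reflection (Lindvall and Rogers, 1986). Their drifts differ by at most $D_1$, so until they meet their distance satisfies $d\ell\le D_1\,ds+2\sqrt\varepsilon\,dW$. With $\theta=D_1/(2\varepsilon)$, the process $1-e^{-\theta\ell}$ is a supermartingale. For large $s_1$, the map $F_i(\cdot/s_1)$ is $\theta$-Lipschitz, and so
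$$|\psi_s^i(z)-\psi_s^i(z')|\le\mathbb E\min(1,\theta\ell_{s_1})\le2\,\mathbb E(1-e^{-\theta\ell_{s_1}})\le\frac{D_1}\varepsilon|z-z'| .$$

Let $\iota$ be the index of the initial point. The mean of $\psi^\iota_s(V_s)$ is constant in $s$. By Itô's formula, the mean of $\psi^\iota_s(U_s)$ changes over $[s_0,s_1]$ by
$$\int_{s_0}^{s_1}\mathbb E\big[\nabla\psi^\iota_s(U_s)\cdot(\alpha_s-m_s(U_s))\big]\,ds .$$
The difference of the two means at $s_0$ tends to zero as $s_0\to0$, by the Lipschitz bound. As $s_1\to\infty$, the means at $s_1$ tend to $\mathbb E_{\Phi(q)}F$ and $\mathbb E_qF$. This proves (8).

**Step 2: Only rectangles contribute.** Let $\varpi_{ij}$ be the probability of $(x_i,y_j)$ given $U_s$. Then
$$\mathbb E|\alpha_s-m_s|=\mathbb E\sum_i\Big|\sum_{j,i',j'}\varpi_{ij}\varpi_{i'j'}(y_j-y_{j'})\Big| .$$
Terms with $j=j'$ vanish, and those with $i=i'$ cancel by antisymmetry. For the remaining terms, $\varpi_{ij}\varpi_{i'j'}\le\frac12\sqrt{\varpi_{ij}\varpi_{i'j'}}$. Integrating the geometric mean of two Gaussian densities gives
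$$\mathbb E|\alpha_s-m_s|\le\frac12\sum_{i\ne i',\,j\ne j'}|v|\sqrt{q_{ij}q_{i'j'}}\,\exp\Big(-\frac{|u+sv|^2}{8\varepsilon s}\Big).\tag{9}$$

**Step 3: Integration in time.** Put $a=|u||v|/(4\varepsilon)\ge\frac14$. Substitute $s=e^\chi|u|/|v|$, symmetrize in $\chi$, and then substitute $\xi=2\sinh(\chi/2)$. This gives
$$\int_0^\infty e^{-|u+sv|^2/(8\varepsilon s)}ds=\frac{|u|}{|v|}e^{-\kappa(u,v)/\varepsilon}\int_{\mathbb R}e^{-a\xi^2/2}\frac{1+\xi^2/2}{\sqrt{1+\xi^2/4}}\,d\xi .$$
The fraction is at most $1+|\xi|$, so the last integral is at most $\sqrt{2\pi/a}+2/a\le14$. Combine this with (8), (9) and $(\sum\sqrt{q_{ij}})^2\le n^2$. ∎

The next lemma shows that each rectangle does produce progress at its collision rate.

**Extra-Lemma 2.** *For every coupling $q$ and every rectangle with $u\cdot v\le0$,*
$$K(q)-K(\Phi(q))\ge\Big(\sqrt{q_{ij}q_{i'j'}}-e^{u\cdot v/(2\varepsilon)}\sqrt{q_{ij'}q_{i'j}}\Big)^2\exp\Big(-\frac{\kappa(u,v)}\varepsilon-\sqrt{\frac{|u||v|}\varepsilon}\Big).$$

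*Proof.* Take $s=|u|/|v|$ and abbreviate $p_{ab}=p_z(x_a,y_b)$. Let $A$ be the $2\times2$ matrix with entries $\sqrt{q_{ab}p_{ab}}$ on the rectangle.

Keep only these four terms in (5). The matrix $(r_z(x_a,y_b)\,p_{ab}\,q^*_{ab})$ has rank one, and so does its entrywise square root. By the lower bound on $\varphi$, the integrand is at least the squared Frobenius distance from $A$ to the matrices of rank at most one. This distance is the smaller singular value of $A$, whose square is at least
$$\frac{(\det A)^2}{\|A\|_F^2}\ge\frac{(\det A)^2}{\max p_{ab}} .$$
Since $p_{ij'}p_{i'j}=e^{u\cdot v/\varepsilon}p_{ij}p_{i'j'}$, the quantity $(\det A)^2$ is $p_{ij}p_{i'j'}$ times the square in the statement.

It remains to bound $\int p_{ij}p_{i'j'}/\max p_{ab}\,dz$ from below. Measure $z$ from the centroid of the four Gaussian means, in units of $\sqrt{\varepsilon s}$. The means become $\pm o$ and $\pm o'$, where
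$$o=\frac{u+sv}{2\sqrt{\varepsilon s}},\qquad o'=\frac{u-sv}{2\sqrt{\varepsilon s}} .$$
Here $|o'|\ge|o|$ and $|o|^2/2=\kappa(u,v)/\varepsilon$. With $\zeta\sim\mathcal N(0,I_d)$, the integral is therefore at least
$$e^{-|o|^2/2}\,\mathbb E\exp\Big(-\frac{|u\cdot\zeta|+s|v\cdot\zeta|}{2\sqrt{\varepsilon s}}\Big)\ge e^{-\kappa(u,v)/\varepsilon-\sqrt{|u||v|/\varepsilon}},$$
by Jensen's inequality. Lemma 1 completes the proof. ∎

**Extra-Lemma 3.** *(i) For finite marginals, let $\Delta$ be the maximum of $|u\cdot v|$ over rectangles. Then $w\ge e^{-\Delta/\varepsilon}$ and $K(\mu\otimes\nu)\le\Delta/\varepsilon$.*

*(ii) For general marginals, let $X,X'\sim\mu$ and $Y,Y'\sim\nu$, with $(X,X')$ independent of $(Y,Y')$. Then*
$$16\,\mathrm{TV}(\mu\otimes\nu,q^*)\ge\Pr\big(|(X-X')\cdot(Y-Y')|>\varepsilon\log9\big).$$

*Proof.* For (i), bound the exponential in (1) from below and integrate over $(x',y')\sim\mu\otimes\nu$.

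For (ii), Markov's inequality shows that $\{w\notin[\frac12,\frac32]\}$ has $\mu\otimes\nu$-mass at most $4\,\mathrm{TV}(\mu\otimes\nu,q^*)$. By (1), the displayed event forces one of the four corners into this set. ∎

### Proof of Proposition 2(b)

Part (a) and the triangle inequality give $\liminf\varepsilon\log\tau\ge\kappa$.

Take a minimizing rectangle with $u\cdot v\ne0$. Exchanging $j$ and $j'$ reverses the sign of $u\cdot v$, so minimality forces $u\cdot v<0$.

Before time $\tau$, every entry of $q_k$ is at least $q_{\min}-\delta$. For small $\varepsilon$, the square in Extra-Lemma 2 is then at least $(q_{\min}-\delta)^2/4$. Each such iteration thus lowers $K$ by at least $e^{-(\kappa+o(1))/\varepsilon}$. Since $K(q_0)\le\Delta/\varepsilon$, we obtain $\limsup\varepsilon\log\tau\le\kappa$.

Finally, (1) gives $q^*_{ij}q^*_{i'j'}\le e^{u\cdot v/\varepsilon}\to0$. The smaller of these two entries tends to zero, so $\mathrm{TV}(q_0,q^*)\ge q_{\min}-o(1)$. ∎

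### Proof of Proposition 3

Apply Bernstein's inequality and a union bound over at most $n^4=e^{o(d)}$ rectangles. With probability tending to one, uniformly over rectangles,
$$|u|^2=(2+o(1))d,\qquad|v|^2=(2+o(1))d,\qquad|u\cdot v|=o(d).$$
On this event every collision cost is $(1+o(1))d/2$. Also $D_0D_1=O(d)$, and $A:=n^2e^{\Delta/\varepsilon}=e^{o(d)}$.

**Lower bound.** A fixed rectangle has $|u\cdot v|\le\varepsilon\log9$ with probability $o(1)$. By Markov's inequality, the fraction of such rectangles tends to zero in probability. Extra-Lemma 3(ii), applied to a uniformly random rectangle, gives $\mathrm{TV}(q_0,q^*)\ge\frac1{16}-o(1)$.

The iterates must therefore travel a distance of at least $\frac1{80}-o(1)$. By Proposition 2(a), each step covers at most $e^{-(1-o(1))d/(2\varepsilon)}$.

**Upper bound.** Let $q$ be any coupling and put $h=q/q^*$. By Extra-Lemma 3(i), $1/A\le q^*_{ij}\le1$. Hence $h_{ij}\le A$, every row and column sum of $h$ is at least $1/n$, and the total sum $\Sigma$ lies in $[1,A]$. Define
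$$b=\max|h_{ij}h_{i'j'}-h_{ij'}h_{i'j}|,\qquad r_{ij}=\frac1\Sigma\sum_{j'}h_{ij'}\sum_{i'}h_{i'j} .$$
Then $r_{ij}\ge A^{-2}$, and
$$|h_{ij}-r_{ij}|=\frac1\Sigma\Big|\sum_{i',j'}(h_{ij}h_{i'j'}-h_{ij'}h_{i'j})\Big|\le Ab .$$
By (4) and the upper bound on $\varphi$, we get $K(q)\le A^4b^2$.

Choose a rectangle attaining $b$, ordered so that $u\cdot v\le0$. By (1), the square in Extra-Lemma 2 equals
$$q^*_{ij}q^*_{i'j'}\big(\sqrt{h_{ij}h_{i'j'}}-\sqrt{h_{ij'}h_{i'j}}\big)^2\ \ge\ \frac{b^2}{4A^4}\ \ge\ \frac{K(q)}{4A^8}.$$
Thus, uniformly in $q$,
$$K(\Phi(q))\le\big(1-e^{-(1+o(1))d/(2\varepsilon)}\big)K(q).$$
Since $K(q_0)=o(d)$, Pinsker's inequality gives $k_*\le e^{(1+o(1))d/(2\varepsilon)}$. ∎

## D Proofs: Mixtures and Discrete Time

### Proof of Proposition 4

Put $\sigma=r+\sqrt\varepsilon$ and $p=(S/(100\sigma))^2$. We may assume $p\ge2$, since otherwise the bound is trivial.

Let $N=2\lceil16L/S\rceil$ and $t_a=a/N$, so that $L/N\le S/32$. Let $E$ be the set of unit directions of the nonzero vectors $z_{ij}(t_a)-z_{i'j'}(t_a)$. Then $|E|\le(N+1)n^4$. The seminorm $\|z\|=\max_{e\in E}|e\cdot z|$ agrees with the Euclidean norm on those vectors. Below, $\gamma$ denotes either the interpolant or its Markovian projection.

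**Step 1: Positions.** Attach component labels $\iota,\jmath$ to $X,Y$. For every unit vector $e$, Minkowski's inequality gives
$$\|e\cdot(X_t-z_{\iota\jmath}(t))\|_{L^p}\le\sigma\sqrt p=S/100 .$$
By Markov's inequality, except with probability $|E|e^{-p}$, some pair $(i_a,j_a)$ satisfies $\|\gamma_{t_a}-z_{i_aj_a}(t_a)\|\le S/8$. Select this pair by a fixed measurable function of $\gamma_{t_a}$. The statement concerns a one-time marginal, so it holds for both processes.

**Step 2: Increments.** By (2), the drift of the interpolant in direction $e$ has $L^p$ norm at most
$$L+2r\sqrt p+\sqrt{\varepsilon p/(1-t)} .$$
Conditional Jensen gives the same bound for the projection. Integrating over one grid interval and adding the Brownian increment,
$$\|e\cdot(\gamma_{t_{a+1}}-\gamma_{t_a})\|_{L^p}\le S/32+3\sigma\sqrt p\le S/16 .$$
Hence $\|\gamma_{t_{a+1}}-\gamma_{t_a}\|\le S/4$, except with probability $|E|e^{-p}$.

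**Step 3: Labels.** Outside an event of probability $(2N+1)|E|e^{-p}$, all these bounds hold. Then, for each $a$,
$$|z_{i_aj_a}(t_{a+1})-z_{i_{a+1}j_{a+1}}(t_{a+1})|\le\tfrac S{32}+\tfrac S8+\tfrac S4+\tfrac S8<S .$$
By the definition of $S$, we get $i_0=i_{N/2}$ and $j_N=j_{N/2}$.

The source centres are at least $S$ apart, and the directions between them belong to $E$. So $x_{i_0}$ is the centre nearest to $\gamma_0$. Likewise $y_{j_N}$ is nearest to $\gamma_1$.

Both $[q]$ and $[\Phi(q)]$ are therefore within $(2N+1)|E|e^{-p}$ of the law of $(i_{N/2},j_{N/2})$. That law is the same for the two processes. ∎

### Proof of Counter Example 1

Here $r=1$ and $L\le2R$. Also $S=R$, because $|(1-t)e-te'|^2=1-3t(1-t)\ge\frac14$ and the other differences are no smaller than $R$ on the relevant time intervals.

Let $a(q)$ be the probability that the two nearest centres carry the same sign. We have $a(q_0)=\frac12$, so Proposition 4 gives $a(q_k)\le\frac12+Cke^{-cR^2}$.

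Each endpoint has mean squared distance at most $2$ from its nearest centre. Thus every coupling satisfies
$$\mathbb E_q[X\cdot Y]=\tfrac{R^2}2\,(2a(q)-1)+O(R).$$
The coupling $q^*$ maximizes $\mathbb E_q[X\cdot Y]-\mathrm{KL}(q\|\mu\otimes\nu)$. Matching the component signs and adding independent Gaussian deviations achieves at least $R^2/2-\log2$. Hence $a(q^*)\ge1-C/R$, and the claim follows. ∎

### Proof of Proposition 5

Let $J_a(z)$ be the target point nearest to $z/t_a$, for $a\ge1$. Under every coupling,
$$X_t-tY=(1-t)X+\sqrt\varepsilon\beta_t$$
is a centred Gaussian vector with covariance at most $(1+\varepsilon)I_d$.

If $J_a(X_{t_a})\ne Y$, this vector has a component of at least $t_aS/2$ along one of at most $n^2$ fixed directions. The probability of that event is at most
$$\eta=n^2\exp\Big(-\frac{t_1^2S^2}{8(1+\varepsilon)}\Big).$$

The Markov chain $Z$ has the same laws of consecutive pairs as the interpolant. Its decoded labels at consecutive positive times therefore differ with probability at most $2\eta$. So $Z_1=J_1(Z_{t_1})$, except with probability $2N\eta$.

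The pair $(Z_0,J_1(Z_{t_1}))$ has the law of $(X,J_1(X_{t_1}))$, which is within $\eta$ of $q_k$. This proves the first claim.

For the second, apply Extra-Lemma 3(ii) with $X,X'$ independent and $(Y,Y')$ a uniformly random pair of distinct targets. Given the targets, $(X-X')\cdot(Y-Y')$ is Gaussian with variance at least $2S^2$. It lies in $[-\varepsilon\log9,\ \varepsilon\log9]$ with probability at most $2\varepsilon/S$. ∎
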